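# Minimax rates and efficient estimation for random effects sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random effects sufficient dimension reduction lets the central subspace of a regression vary between clusters around an overall fixed effect central subspace. For the random effects principal fitted components model of Nghiem and Hui (2024), existing theory gives consistency only. Its treatment of the covariance parameters assumes a known base subspace, identifiability and nonsingular information. Without these assumptions, we determine the minimax rate for the fixed effect central subspace jointly in the number of clusters $n$ and the cluster size $m\ge2$. With $p$ predictors and structural dimension $d$, the rate is $(nm)^{-1/2}$ if $d\ge2$, it is $n^{-1/2}m^{-1/4}+n^{-1}$ if $d=1$ and $p\ge3$, and it is $n^{-1/2}$ if $p=2$. In particular, a bounded number of clusters can suffice for consistency when $d\ge2$. We also find the minimax rate for the error covariance. Above a cluster size threshold, equal to $d+1$ for independent responses, we find the rate for the random effects covariance and prove that joint maximum likelihood is asymptotically normal and efficient. Finally, we show that the pooled estimator in current use can be inconsistent under its published conditions.

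## 1 Introduction

Sufficient dimension reduction (SDR) replaces a vector of predictors by a few linear combinations that carry the same information about a response (Li, 1991; Cook and Forzani, 2008). Earlier methods for clustered data use one central subspace for all clusters (Bi and Qu, 2015; Hui and Nghiem, 2022). Nghiem and Hui (2024), henceforth NH, removed this restriction with the random effects principal fitted components (RPFC) model. There, each cluster has its own subspace, generated from a base subspace by a Gaussian tangent vector and the exponential map of the Grassmann manifold.

The theory in NH is the closest work to ours, and we know of no later rates for this model. Their Theorem 4.1 asserts that a pooled fit estimates the base subspace consistently. Their Theorem 4.2 gives consistency of the two covariance estimators. It treats the base subspace as known and assumes identifiability, nonsingular information and dominated third derivatives. Their Corollary 4.1 combines the two results for the fixed effect central subspace. Cluster sizes are bounded throughout, and inference is left as an open problem.

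Related theory suggests the rate $n^{-1/2}$. In ordinary mixed models, a fixed effect paired with a random effect is estimated at this rate however large the clusters are (Nie, 2007; Jiang et al., 2022). Fréchet means on Grassmann manifolds also converge at this rate under a nondegeneracy condition (Banerjee et al., 2026). Optimal rates for pooling several noisy matrices are known when the matrices share exactly the same subspace (Agterberg, 2026), which is not the case here.

We show that, as clusters grow, $n^{-1/2}$ is the optimal rate only when there are two predictors. Two mechanisms give faster rates. When $d\ge2$, every cluster's coefficient matrix satisfies linear equations that involve the fixed effect and hold for every value of the random effect. When $d=1$ and $p\ge3$, the density of the cluster-specific subspace has a pole at the base subspace. We construct estimators that exploit each mechanism and prove matching lower bounds. We also prove the identifiability and information conditions that NH assume, except for very small clusters.

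Several ingredients are classical. The symmetry behind the linear equations is the Procrustes property of Grassmann geodesics (Edelman et al., 1998; Bendokat et al., 2024), and our bias correction is of the type used in measurement error models (Fuller, 1987). The irregular shape of exponentially wrapped densities on spheres is discussed by Mardia (2024). Fast estimation at density singularities is treated by Ibragimov and Has'minskii (1981), and kernel mode estimation is due to Parzen (1962). Our moment inequality is proved by a compactness argument familiar from mixture models (Chen, 1995).

Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow the references.

## 2 Random effect central subspaces

Fix integers $1\le d<p$ and $r\ge d$. For clusters $i=1,\dots,n$ and measurements $j=1,\dots,m$, we observe a response $y_{ij}$ and predictors $X_{ij}\in\mathbb R^p$. Let $f_{ij}\in\mathbb R^r$ be a known function of $y_{ij}$. The RPFC model is

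$$
X_{ij}=\mu_i+\Gamma_iCf_{ij}+e_{ij},\qquad e_{ij}\sim N_p(0,\Delta),\qquad \Gamma_i=\Gamma(V_i). \tag{1}
$$

The intercepts $\mu_i$ are unrestricted, and $C\in\mathbb R^{d\times r}$ has rank $d$. The matrix $V_i\in\mathbb R^{p\times d}$ has independent $N_p(0,\Sigma)$ columns, where $\Sigma\Gamma_0=0$ and $\Gamma_0^\top\Gamma_0=I_d$. All errors and random effects are independent. The exponential map is represented by the same basis as in NH, namely

$$
\Gamma(V)=\exp(V\Gamma_0^\top-\Gamma_0V^\top)\Gamma_0,\qquad \Gamma_0^\top V=0. \tag{2}
$$

Writing $[A]$ for the column space of $A$, the overall fixed effect central subspace is $[\Theta_0]=\Delta^{-1}[\Gamma_0]$.

Put $B=\Gamma_0C$, $B_i=\Gamma_iC$ and $P=\Gamma_0\Gamma_0^\top$. The model depends on $(\Gamma_0,C)$ only through $B$, so we take $\theta=(B,\Sigma,\Delta)$ as the parameter. It ranges over the smooth manifold

$$
\mathcal P=\{\theta:\ \operatorname{rank}B=d,\ \Sigma\succeq0,\ \ker\Sigma=[B],\ \Delta\succ0\}.
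$$

We use $\|\cdot\|$ for the Euclidean or Frobenius norm, and compare subspaces through their orthogonal projections.

**Lemma 2.1.** *Let $d\ge2$ and $A\in\mathbb R^{p\times r}$. Then $A^\top\Gamma(V)C$ is symmetric for every $V$ if and only if $A$ is a scalar multiple of $B$.*

Thus $B^\top B_i=B_i^\top B$ holds exactly in every cluster, and equations of this form determine $[\Gamma_0]$.

## 3 Estimation procedures

We remove the intercepts by Helmert contrasts. Let $Z_i$ have $j$th column $(\sum_{l\le j}X_{il}-jX_{i,j+1})/\sqrt{j(j+1)}$ for $j<m$, and form $H_i$ from the $f_{ij}$ in the same way. Then

$$
Z_i=B_iH_i+E_i,
$$

where $E_i$ has independent $N_p(0,\Delta)$ columns. Write $S_i=H_iH_i^\top$, and let $\mathcal K\subset\mathcal P$ be the parameter space.

### 3.1 Moment and likelihood estimators

The moment estimator uses the first $\bar m$ observations of each cluster, for a fixed $\bar m$. Let $T_k(Z)$ list the monomials of degree at most $k$ in the entries of $Z$, and put $M_k(\theta,H)=E_\theta\{T_k(Z_i)\mid H_i=H\}$. Define

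$$
\tilde\theta\in\arg\min_{\theta\in\mathcal K}\sum_{i=1}^n e^{-\|H_i\|^2}\|T_k(Z_i)-M_k(\theta,H_i)\|^2 .
$$

The associated population distance is given by

$$
D_k(\theta,\theta')^2=E\big\{e^{-\|H_1\|^2}\|M_k(\theta,H_1)-M_k(\theta',H_1)\|^2\big\}.
$$

The joint maximum likelihood estimator $\hat\theta$ maximizes $\sum_i\log p_\theta(Z_i\mid H_i)$ over $\mathcal K$, with the random effects integrated out. This is the centered likelihood of NH, maximized over the base subspace as well.

### 3.2 A spectral estimator for $d\ge2$

For large clusters, let $\hat\Delta$ be the pooled residual covariance matrix from the regressions of $Z_i$ on $H_i$, with divisor $\sum_i(m-1-\operatorname{rank}H_i)$. With $c_0$ from Condition A1 below, put $\mathcal G=\{i:S_i\succeq c_0mI_r\}$ and $\hat B_i=Z_iH_i^\top S_i^{-1}$ for $i\in\mathcal G$. Define a quadratic form on $\mathbb R^{p\times r}$ by

$$
\hat Q(A)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\big\{\|A^\top\hat B_i-\hat B_i^\top A\|^2-\beta_i(A,\hat\Delta)\big\},
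$$

where

$$
\beta_i(A,\Delta)=2\operatorname{tr}(A^\top\Delta A)\operatorname{tr}(S_i^{-1})-2\operatorname{tr}(A^\top\Delta AS_i^{-1}).
$$

Let $\hat A$ minimize $\hat Q$ subject to $\|A\|=1$. The estimator $\hat P_{\rm sp}$ projects onto the leading $d$ left singular vectors of $\hat A$. Computing it requires no Monte Carlo integration.

### 3.3 A modal estimator for $d=1$

Choose the column index $l$ that maximizes $\sum_{i\in\mathcal G}\|(\hat B_i)_{\cdot l}\|^2$, and put $v_i=(S_i^{-1})_{ll}$. Given a bandwidth $b$, form $Y_i$ by adding independent $N_p(0,b^2I_p-v_i\hat\Delta)$ noise to $(\hat B_i)_{\cdot l}$. Nothing is added if this matrix is not positive semidefinite. The added noise makes the total error nearly isotropic, which prevents a bias.

Let $\delta(u,v)$ be the sine of the angle between the lines $[u]$ and $[v]$, and let $\kappa(t)=(1-t)_+^4$. The estimator $\hat P_{\rm mo}$ projects onto a line $[u]$ that maximizes

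$$
\sum_{i\in\mathcal G}\kappa\{\delta(u,Y_i)^2/b^2\}.
$$

## 4 Asymptotic theory for the RPFC model

We use two conditions.

**Condition A1.** The response sequences $(y_{ij})_{j\ge1}$ are independent and identically distributed over $i$. Their law does not involve $\theta$, and they are independent of the errors and random effects. Moreover, $\sup_jE\|f_{1j}\|^2<\infty$, the matrix $E(f_{11}-f_{12})(f_{11}-f_{12})^\top$ is positive definite, and $\Pr(S_1\succeq c_0mI_r)\to1$ as $m\to\infty$ for some $c_0>0$.

**Condition A2.** The set $\mathcal K$ is compact and has nonempty interior in $\mathcal P$.

The three requirements on $f_{1j}$ hold for stationary ergodic responses with $\operatorname{Var}(f_{11})$ finite and positive definite. Condition A2 does not require $\Sigma$ to be small.

Let $\mathcal H_m$ be the support of $H_1$ for cluster size $m$. Define $m_0$ as the least $m$ with the following property: for every $B$ of rank $d$, the columns of the matrices $H\in\mathcal H_m$ with $\operatorname{rank}(BH)=d$ together span $\mathbb R^r$. Condition A1 makes $m_0$ finite. If responses are independent and identically distributed within clusters, then $m_0=d+1$; see Section S1.

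We measure accuracy by the minimax quantile (see Ma et al., 2024). For a target $\psi(\theta)$, this is

$$
R_\alpha(\psi)=\inf\Big\{t:\ \inf_{\hat\psi}\ \sup_{\theta\in\mathcal K,\ \mu_1,\dots,\mu_n}\Pr\big(\|\hat\psi-\psi(\theta)\|>t\big)\le\alpha\Big\},
$$

where $\hat\psi$ ranges over all, possibly randomized, estimators based on the full data.

**Theorem 4.1.** *Assume Conditions A1 and A2, and fix $\alpha\in(0,1/2)$. For all $n\ge pr$ and $m\ge2$,*

$$
R_\alpha([\Theta_0])\asymp R_\alpha([\Gamma_0])\asymp\rho_{n,m}:=
\begin{cases}
(nm)^{-1/2}, & d\ge2,\\
n^{-1/2}m^{-1/4}+n^{-1}, & d=1,\ p\ge3,\\
n^{-1/2}, & d=1,\ p=2,
\end{cases}
$$

*and $R_\alpha(\Delta)\asymp(nm)^{-1/2}$. If $m\ge m_0$, then also $R_\alpha(\Sigma)\asymp n^{-1/2}$. The implied constants do not depend on $n$ or $m$.*

No relation between $n$ and $m$ is imposed. Since extra observations can be discarded, the same rates hold for unequal cluster sizes lying between $m$ and a fixed multiple of $m$. This includes the bounded cluster sizes considered by NH.

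The upper bounds come from the next three propositions. Each assumes Conditions A1 and A2, and each $O_p$ statement is uniform over $\mathcal K$.

**Proposition 4.1.** *Let either (a) $\bar m=2$ and $\psi(\theta)=(P,\Delta)$, or (b) $\bar m=m_0$ and $\psi(\theta)=\theta$. There are $k$ and $K$ such that*

$$
\|\psi(\theta)-\psi(\theta')\|\le KD_k(\theta,\theta'),\qquad\theta,\theta'\in\mathcal K. \tag{3}
$$

*For this $k$, $\psi(\tilde\theta)-\psi(\theta)=O_p(n^{-1/2})$ as $n\to\infty$.*

**Proposition 4.2.** *Let $m\to\infty$, with $n\ge pr$ fixed or varying. Then $\hat\Delta-\Delta=O_p\{(nm)^{-1/2}\}$. If $d\ge2$, then also $\hat P_{\rm sp}-P=O_p\{(nm)^{-1/2}\}$.*

**Proposition 4.3.** *Let $d=1$ and $p\ge3$. If $b\to0$, $nb\to\infty$ and $mb^2\to\infty$, then $\hat P_{\rm mo}-P=O_p\{(b/n)^{1/2}\}$.*

Proposition 4.2 and the lower bounds in Theorem 4.1 give the following dichotomy.

**Corollary 4.1.** *Assume Conditions A1 and A2, fix $n\ge pr$, and let $m\to\infty$. Then $[\Theta_0]$ can be estimated consistently, uniformly over $\mathcal K$, if and only if $d\ge2$.*

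For fixed cluster size, the next result gives the limit distribution needed for inference.

**Theorem 4.2.** *Assume Conditions A1 and A2. Fix $m\ge m_0$, and suppose $E\|f_{1j}\|^6<\infty$ for $j\le m$. Then $\theta$ is identifiable on $\mathcal P$, and the Fisher information $\mathcal I(\theta)$ of $(Z_1,H_1)$ is everywhere nonsingular. If $\theta$ is interior to $\mathcal K$, then in any smooth local coordinates,*

$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I(\theta)^{-1}\nabla_\theta\log p_\theta(Z_i\mid H_i)+o_p(1)\ \xrightarrow{d}\ N\{0,\mathcal I(\theta)^{-1}\}.
$$

By the delta method, the resulting estimators of $[\Theta_0]$, $\Sigma$ and $\Delta$ are asymptotically normal. They are efficient among regular estimators based on the contrasts.

For $2\le m<m_0$, Theorem 4.2 and the rate for $\Sigma$ remain true on $\mathcal K$ if one adds the assumption made by NH, that $(C,\Sigma,\Delta)$ is identifiable with nonsingular information for each known $\Gamma_0$. This is shown at the end of Section S2.3. The rates for $[\Gamma_0]$, $[\Theta_0]$ and $\Delta$ never need that assumption.

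Our last result explains why we do not start from the pooled fit.

**Proposition 4.4.** *Assume Condition A1. Let $r=d$ and $\mu_i=0$, and let the $f_{ij}$ be independent and identically distributed with finite fourth moments. Let $\hat P_{\rm g}$ be the projection given by the global PFC estimator of NH, with bases centered within clusters.*

*(i) If $p=4$, $d=1$ and $\Sigma=I_4-P$, then $\hat P_{\rm g}$ is inconsistent as $n\to\infty$, for every fixed $m\ge2$.*

*(ii) For every $\theta\in\mathcal P$, the error $\hat P_{\rm g}-P$ is not $o_p(n^{-1/2})$ as $n,m\to\infty$.*

The example in (i) satisfies the hypotheses of Theorem 4.1 of NH. Their proof takes $E(\Gamma_0^\top\Gamma_i)$ to be nonsingular, and in this example it is zero. Their theorem therefore needs nonsingularity as an added hypothesis, while the results above do not.

## 5 Discussion

The optimal rate for the fixed effect central subspace depends on the geometry of the RPFC model, and the two fast rates rely on different features of it. The rate for $d\ge2$ uses the common matrix $C$ together with the basis (2). The underlying symmetry holds for any random effects distribution, but it would be lost if $C$ varied freely between clusters. The gain for $d=1$ comes from tangent vectors of length near a positive multiple of $\pi$. These are rare when $\Sigma$ is small, so large samples may then be needed before the gain is visible.

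Three questions remain. We have not decided whether $\Sigma$ is identifiable without further assumptions when $2\le m<m_0$. The degree $k$ in Proposition 4.1 is obtained by compactness and is not explicit. Finally, we have not determined sharp constants when $m$ grows.

# Supplementary Materials

Throughout, $q=p-d$ and $s=\min(d,q)$. The positive constants $c$ and $K$ may change from line to line.

## S1 Background on the exponential map

Let $g_\Sigma$ be the density of $V_i$ on $\{V:\Gamma_0^\top V=0\}$. Write $V=U\operatorname{diag}(t)W^\top$ with $t\in\mathbb R^s$. Here $U$ has orthonormal columns $u_j\in[\Gamma_0]^\perp$, and $W$ has orthonormal columns $w_j\in\mathbb R^d$. Then (2) becomes

$$
\Gamma(V)=\Gamma_0+\sum_{j=1}^s\{(\cos t_j-1)\Gamma_0w_j+(\sin t_j)u_j\}w_j^\top. \tag{S1}
$$

By the Jacobian of the singular value decomposition (Edelman and Rao, 2005), Lebesgue measure $dV$ is proportional to the image of $|\mathcal J(t)|\,dt\,dU\,dW$, where $dU$ and $dW$ are uniform and

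$$
\mathcal J(t)=\prod_{j<l}(t_j^2-t_l^2)\prod_jt_j^{|q-d|}.
$$

Put $\Pi(V)=\Gamma(V)\Gamma(V)^\top$. The double angle formulas in (S1) give

$$
\Gamma(V)=\{2\Pi(V/2)-I_p\}\Gamma_0. \tag{S2}
$$

The map $\Pi$ is onto the orthogonal projections of rank $d$, and it is injective on matrices of operator norm below $\pi/2$ (Bendokat et al., 2024).

Consider the finite group generated by permuting the indices $j$ and by changing the signs of two of $u_j,w_j,t_j$. Reduce $t$ modulo $\pi$ to $(-\pi/2,\pi/2)^s$ and use uniqueness of the singular value decomposition. This shows that, outside a null set, $\Pi(V)$ determines $(U,W,t\bmod\pi)$ up to the group. By (S2), $\Gamma(V)+\Gamma_0$ spans $[\Gamma(V/2)]$ for almost every $V$. Hence $\Gamma(V)$ likewise determines $(U,W,t\bmod2\pi)$. We use this as follows.

**Uniqueness property.** Two continuous, group-invariant, possibly signed densities of $(U,W,t\bmod\pi)$ with the same image under $\Pi$ are equal. The same holds with $2\pi$ and $\Gamma$ in place of $\pi$ and $\Pi$.

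To describe dependence on $\theta$, take $V_i=\Sigma^{1/2}G_i\Gamma_0$, where $G_i$ is a $p\times p$ standard normal matrix. Then

$$
B_i=\exp(\Sigma^{1/2}G_iP-PG_i^\top\Sigma^{1/2})B,\qquad \Sigma^{1/2}=(\Sigma+P)^{1/2}-P. \tag{S3}
$$

This is smooth in $\theta$. The exponent is skew-symmetric, so on compact sets $B_i$ is bounded and its first derivatives are at most $K(1+\|G_i\|)$. Thus $M_k(\theta,H)$ is a polynomial in $H$ of degree at most $k$, with coefficients continuously differentiable in $\theta$.

Finally, we verify that $m_0=d+1$ for independent and identically distributed responses. Clearly $m_0\ge d+1$. Choose support points $f^0,\dots,f^d$ of $f_{11}$ whose images under $B$ are affinely independent. For any other support point $f$, some barycentric coordinate of $Bf$ is nonzero, so $f$ can replace the corresponding point without destroying affine independence. The differences within all these $(d+1)$-tuples span every $f-f^0$, and hence span $\mathbb R^r$.

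## S2 Proofs

### S2.1 Proof of Lemma 2.1

By (S1), $\Gamma_0^\top\Gamma(V)$ is symmetric, which gives sufficiency.

Conversely, suppose $A^\top\Gamma(V)C$ is always symmetric. If $Cv=0$, then $C^\top\Gamma(V)^\top Av=0$ for all $V$. The spaces $[\Gamma(V)]$ cover $\mathbb R^p$, so $Av=0$. We can therefore write $A=(\Gamma_0M+N)C$ with $\Gamma_0^\top N=0$. Since $C$ has a right inverse, $(\Gamma_0M+N)^\top\Gamma(V)$ is always symmetric.

Expanding $\Gamma(V)=\Gamma_0+V-\frac12\Gamma_0V^\top V+O(\|V\|^3)$ shows that $N^\top V$ and $M^\top V^\top V$ are symmetric. Take $V=uw^\top$, with $u$ a unit vector in $[\Gamma_0]^\perp$. Then $N^\top u$ is parallel to every nonzero $w$, so $N=0$ because $d\ge2$. Also, every nonzero $w$ is an eigenvector of $M^\top$, so $M$ is a multiple of $I_d$. ∎

### S2.2 Two identification lemmas

For $h\in\mathbb R^r$, let $\nu_{\theta,h}$ be the law of $B_ih$.

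**Lemma S1.** *(i) The support of $\nu_{\theta,h}$ is the sphere of radius $\|Bh\|$ about the origin, and $\nu_{\theta,h}$ is invariant under $2P-I_p$.*

*(ii) If $\nu_{\theta,h}=\nu_{\theta',h}$, then $B'h\in[B]$.*

*Proof.* The case $Bh=0$ is immediate, since $\|B_ih\|=\|Bh\|$. Otherwise rescale so that $\gamma=Bh$ and $a=Ch$ are unit vectors.

(i) Invariance follows from $(2P-I_p)\Gamma(V)=\Gamma(-V)$. For any unit vector $x$, the vectors $x+\gamma$ and $x-\gamma$ are orthogonal. Choose $V$ so that $\Pi(V/2)$ fixes the first and annihilates the second. Then $\Gamma(V)a=x$ by (S2). As $g_\Sigma>0$, the point $x$ is in the support.

(ii) If $p=2$, the mean of $\nu_{\theta,h}$ is $e^{-\operatorname{tr}\Sigma/2}Bh$, and the claim follows. For $p\ge3$, put $\xi=\Gamma_ia$. We show that, as $\epsilon\downarrow0$,

$$
\Pr(\|\xi-\gamma\|\le\epsilon)\ge c\epsilon^s,\qquad \Pr(\|\xi-x\|\le\epsilon)=o(\epsilon^s)\quad\text{for unit }x\notin[B]. \tag{S4}
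$$

Applying the first statement to $\theta'$ and the second to $\theta$ then proves (ii).

The density of $(U,W,t\bmod2\pi)$ is proportional to

$$
\sum_{l\in\mathbb Z^s}|\mathcal J(t+2\pi l)|\,g_\Sigma\{U\operatorname{diag}(t+2\pi l)W^\top\}.
$$

It is continuous on a compact space. It is positive because a nonzero polynomial cannot vanish on a translate of a lattice of full rank. In proving (S4), we may therefore take $U$, $W$ and the angles $t_j$ to be independent and uniform.

Let $z_j=w_j^\top a$. If all $|t_j|\le\epsilon$, then $\|\xi-\gamma\|\le\epsilon$ by (S1). This gives the first statement.

In the plane with basis $\Gamma_0w_j,u_j$, the projection of $\xi$ has coordinates $z_j(\cos t_j,\sin t_j)$. Given $(U,W)$, the probability that $\|\xi-x\|\le\epsilon$ is thus at most $\prod_j\min(1,\epsilon/|z_j|)$. It is zero unless

$$
\big|(x^\top\Gamma_0w_1)^2+(x^\top u_1)^2-z_1^2\big|\le2\epsilon. \tag{S5}
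$$

Suppose $q\ge2$. Then $(x^\top u_1)^2$ is a positive multiple of a $\mathrm{Beta}\{1/2,(q-1)/2\}$ variable. Hence (S5) has probability at most $K\epsilon^{1/2}$ given $W$. Dirichlet moments give $E\prod_j|z_j|^{-\beta}<\infty$ for $0<\beta<1$. The required probability is therefore $O(\epsilon^{s\beta+1/2})$, which is $o(\epsilon^s)$ for $\beta$ close to one.

Suppose $q=1$, so that $s=1$ and $d\ge2$. Now $(x^\top u_1)^2$ equals a constant $c_1>0$, and (S5) keeps $|z_1|$ away from zero. The quadratic form $(x^\top\Gamma_0w)^2+c_1\|w\|^2-(a^\top w)^2$ is positive for nonzero $w\perp a$. Its zero set on the sphere is therefore null, and the probability of (S5) tends to zero. This gives $o(\epsilon)$. ∎

**Lemma S2.** *Fix $\Gamma_0$.*

*(i) Let $V\sim g_\Sigma$ and $V'\sim g_{\Sigma'}$, and let $O$ be a $d\times d$ orthogonal matrix. If $\Gamma(V)$ and $\Gamma(V')O$ have the same law, then $\Sigma=\Sigma'$ and $O=I_d$.*

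*(ii) Let $\dot g$ be the derivative of $g_\Sigma$ in a symmetric direction $\dot\Sigma$ with $\dot\Sigma\Gamma_0=0$. If $\int\phi\{\Pi(V)\}\dot g(V)\,dV=0$ for all polynomials $\phi$, then $\dot\Sigma=0$.*

*Proof.* Let $\omega=p_1e^{-Q_1}+p_2e^{-Q_2}$, with polynomials $p_1,p_2$ and positive definite quadratic forms $Q_1,Q_2$ on $\mathbb R^s$. Let $(c_l)_{l\in\mathbb Z^s}$ be bounded and not identically zero. We first show that

$$
\sum_lc_l|\mathcal J(t+\pi l)|\,\omega(t+\pi l)\equiv0\quad\Longrightarrow\quad\omega\equiv0. \tag{S6}
$$

The zeros of the translates of $\mathcal J$ form a locally finite union of hyperplanes. On some ball, each translate therefore has constant sign. Absorbing these signs into new coefficients $c_l'$ gives $\sum_lc_l'(\mathcal J\omega)(t+\pi l)=0$ on that ball. This series is entire, so it vanishes everywhere.

Taking Fourier transforms shows that $\widehat{\mathcal J\omega}$ vanishes on the support of the nonzero periodic distribution $\sum_lc_l'e^{\mathrm i\pi l^\top\xi}$. That support contains a set $\xi_0+2\mathbb Z^s$. Now $\widehat{\mathcal J\omega}$ again has the form $\tilde p_1e^{-\tilde Q_1}+\tilde p_2e^{-\tilde Q_2}$. If it reduces to one term, its polynomial vanishes on $\xi_0+2\mathbb Z^s$ and so is zero. Otherwise, choose $l\in\mathbb Z^s$ at which $\tilde Q_1-\tilde Q_2$ and the leading forms of $\tilde p_1,\tilde p_2$ are all nonzero. Along $\xi_0+2jl$, one term dominates the other as $j\to\infty$, which is impossible. This proves (S6).

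Apply the uniqueness property for $\Pi$, followed by (S6) with $c_l=1$ and $\omega(t)=g\{U\operatorname{diag}(t)W^\top\}$. Taking $g=\dot g$ proves (ii). Taking $g=g_\Sigma-g_{\Sigma'}$ gives $\Sigma=\Sigma'$ in (i).

In (i), the matrix $\Gamma_0^\top\Gamma(V')O$ is almost surely symmetric. By continuity, $(\Gamma_0O)^\top\Gamma(V)$ is symmetric for every $V$. Lemma 2.1 with $C=I_d$ gives $O=\pm I_d$ when $d\ge2$, and this is automatic when $d=1$.

It remains to exclude $O=-I_d$. If $q<d$, then $\Gamma_0^\top\Gamma(V)$ always has the eigenvalue $1$ and almost surely does not have the eigenvalue $-1$. Its law thus differs from that of its negative. If $q\ge d$, replacing $\Gamma(V)$ by $-\Gamma(V)$ amounts to adding $\pi$ to every $t_j$. The shifted density is still group-invariant. By the uniqueness property for $\Gamma$, the sum in (S6) would vanish with $g=g_\Sigma$, where $c_l=1$ on $2\mathbb Z^s$, $c_l=-1$ on $(1,\dots,1)+2\mathbb Z^s$, and $c_l=0$ elsewhere. This contradicts $g_\Sigma>0$. ∎

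### S2.3 Proof of Proposition 4.1

Suppose (3) fails for all $k$ and $K$. Then there are $\theta_k,\theta_k'\in\mathcal K$ with

$$
\eta_k:=\|\psi(\theta_k)-\psi(\theta_k')\|>kD_k(\theta_k,\theta_k').
$$

Pass to a subsequence along which $\theta_k\to\theta$ and $\theta_k'\to\theta'$.

Polynomials of bounded degree, restricted to $\mathcal H_{\bar m}$, form a finite-dimensional space. On it, the weighted $L^2$ norm controls each point evaluation. Hence, for every $H\in\mathcal H_{\bar m}$,

$$
E_{\theta_k}\{\phi(Z)\mid H\}-E_{\theta_k'}\{\phi(Z)\mid H\}=o(\eta_k), \tag{S7}
$$

uniformly over polynomials $\phi$ with bounded degree and coefficients. The conditional laws under $\theta$ and $\theta'$ have equal moments and Gaussian tails, so they coincide.

*Part (a).* Since $B_ih$ is bounded, $2\tau^{-2}\log E_\theta(e^{\tau x^\top Z}\mid h)\to x^\top\Delta x$ as $\tau\to\infty$. Thus $\Delta=\Delta'$, and then $\nu_{\theta,h}=\nu_{\theta',h}$ for $h\in\mathcal H_2$. These vectors $h$ span $\mathbb R^r$, so Lemma S1 gives $P=P'$. Therefore $\eta_k\to0$, and we may assume

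$$
\eta_k^{-1}(P_k'-P_k,\ \Delta_k'-\Delta_k)\to(\dot P,\dot\Delta)\ne0.
$$

Fix $h\in\mathcal H_2$ with $Bh\ne0$. Write $\nu_k,\nu_k',\nu$ for the laws of $B_ih$ under $\theta_k,\theta_k',\theta$, and put $L_\Delta=\frac12\operatorname{tr}(\Delta\nabla^2)$. For polynomials $\phi$, we have $E_\theta\{\phi(Z)\mid h\}=\nu(e^{L_\Delta}\phi)$. Applying (S7) to $e^{-L_{\Delta_k}}\phi$ gives, with the same uniformity,

$$
\nu_k(\phi)-\nu_k'(\phi)=\eta_k\,\nu(L_{\dot\Delta}\phi)+o(\eta_k). \tag{S8}
$$

Take

$$
\phi(x)=(\|x\|^2-\|B_kh\|^2)(\|x\|^2-\|B_k'h\|^2)\,x^\top\dot\Delta x.
$$

This vanishes on the supports of both $\nu_k$ and $\nu_k'$. Since $\|Bh\|=\|B'h\|$, dividing (S8) by $\eta_k$ and taking limits gives $4\int(x^\top\dot\Delta x)^2d\nu=0$. Lemma S1(i) implies $\dot\Delta=0$.

Now let $J_k=2P_k-I_p$ and $J_k'=2P_k'-I_p$. Reflection invariance and (S8) give

$$
\nu_k(\phi\circ J_k'J_k)=\nu_k(\phi\circ J_k')=\nu_k'(\phi)+o(\eta_k)=\nu_k(\phi)+o(\eta_k).
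$$

The matrices $(J_k'J_k-I_p)/\eta_k$ converge to $A=2\dot P(2P-I_p)$, which is skew-symmetric because $J_k'J_k$ is orthogonal. Thus $\int\nabla\phi(x)^\top Ax\,d\nu=0$ for every polynomial $\phi$. Applying this to $\phi\circ e^{\tau A}$ shows that $\nu$ is invariant under every $e^{\tau A}$.

The image of $\nu$ under an orthogonal matrix $O$ corresponds to the parameter $(OB,O\Sigma O^\top,\Delta)$. Lemma S1(ii) therefore gives $e^{\tau A}Bh\in[B]$. Differentiating at zero and varying $h$ yields $(I_p-P)\dot PP=0$. Since $\dot P$ is symmetric and $\dot P=P\dot P+\dot PP$, we get $\dot P=0$. This contradiction proves (3) in case (a).

*Part (b).* The first column of $Z$ is the contrast used in (a). By equivalence of norms on polynomials, part (a) gives

$$
\|P_k-P_k'\|+\|\Delta_k-\Delta_k'\|=o(\eta_k). \tag{S9}
$$

In particular $\Delta=\Delta'$, and we may write $B=\Gamma_0C$ and $B'=\Gamma_0C'$.

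Take $H\in\mathcal H_{m_0}$ such that $F=CH$ has rank $d$. The law of $B_iH$ is the same under $\theta$ and $\theta'$. Its Gram matrix is nonrandom, so $C'H=OF$ for some orthogonal $O$. Multiplying by a right inverse of $F$ and using Lemma S2(i) gives $\Sigma=\Sigma'$ and $O=I_d$. By the definition of $m_0$, it follows that $\theta=\theta'$.

Along a subsequence, $(\theta_k'-\theta_k)/\eta_k$ now converges to a nonzero tangent vector of $\mathcal P$. By (S9) and the identities $PB=B$ and $\Sigma P=0$, this vector has the form $(\Gamma_0\dot C,\dot\Sigma,0)$ with $\dot\Sigma\Gamma_0=0$. By (S7), all moments of $B_iH$ have zero derivative in this direction.

Put $\dot F=\dot CH$. Differentiating the Gram matrix gives $\dot F^\top F+F^\top\dot F=0$. Hence $\dot F$ vanishes on $\ker F$, and $\dot F=AF$ with $A$ skew-symmetric. Consequently, the moments of $\Gamma(V)e^{\tau A}$ under $V\sim g_{\Sigma+\tau\dot\Sigma}$ have zero derivative at $\tau=0$.

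Polynomials in $\Pi(V)$ do not involve $A$, so Lemma S2(ii) gives $\dot\Sigma=0$. As in part (a), the law of $\Gamma(V)$ is then invariant under right multiplication by $e^{\tau A}$. Lemma S2(i) gives $A=0$. Varying $H$ gives $\dot C=0$, a contradiction.

*The rate.* Let $\Phi=M_k(\tilde\theta,\cdot)-M_k(\theta,\cdot)$. The definition of $\tilde\theta$ gives

$$
\frac1n\sum_ie^{-\|H_i\|^2}\|\Phi(H_i)\|^2\le\frac2n\sum_ie^{-\|H_i\|^2}\Phi(H_i)^\top\{T_k(Z_i)-M_k(\theta,H_i)\}.
$$

Expand $\Phi$ in an orthonormal basis of the finite-dimensional polynomial space. The empirical Gram matrix converges to the identity, so the left side is at least $D_k(\tilde\theta,\theta)^2/2$ with probability tending to one. For each basis element, the summands on the right are independent and centered, with variances bounded over $\mathcal K$. The right side is thus at most $D_k(\tilde\theta,\theta)O_p(n^{-1/2})$, and (3) completes the proof. ∎

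*The case $2\le m<m_0$.* Take $\bar m=m$. Equation (S9) still holds. Assumed identifiability for known $\Gamma_0$ then gives $\theta=\theta'$. The derivative of $p_\theta(\cdot\mid H)$ in the limiting direction has Gaussian tails and vanishing moments, so it is zero. This contradicts the assumed nonsingular information for known $\Gamma_0$. Hence (3) holds with $\psi(\theta)=\theta$, which is the only use of $m\ge m_0$ below.

### S2.4 Proof of Proposition 4.2

Given the responses, $\hat\Delta$ is a normalized Wishart matrix with at least $n(m-1-r)$ degrees of freedom. It is conditionally independent of the $\Gamma_i$ and $\hat B_i$. This proves the first claim. Condition A1 also gives $|\mathcal G|/n\to1$ in probability and $\Pr(|\mathcal G|\ge pr)\to1$.

Write $\mathcal L_AN=A^\top N-N^\top A$ and $Q(A)=|\mathcal G|^{-1}\sum_{i\in\mathcal G}\|\mathcal L_AB_i\|^2$. Given the responses and random effects, the errors $N_i=\hat B_i-B_i$ are independent and centered matrix normal, with row covariance $\Delta$ and column covariance $S_i^{-1}$. Since $\|M-M^\top\|^2=2\|M\|^2-2\operatorname{tr}(M^2)$, the conditional mean of $\|\mathcal L_AN_i\|^2$ is $\beta_i(A,\Delta)$.

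The $i$th term of $\hat Q(A)-Q(A)$ is

$$
2\langle\mathcal L_AB_i,\mathcal L_AN_i\rangle+\{\|\mathcal L_AN_i\|^2-\beta_i(A,\Delta)\}+\beta_i(A,\Delta-\hat\Delta).
$$

The first two terms are conditionally centered, with variances $O(m^{-1})$ and $O(m^{-2})$. The third is $O(\|\hat\Delta-\Delta\|/m)$. A quadratic form is determined by finitely many of its values, so as matrices

$$
\hat Q-Q=O_p\{(nm)^{-1/2}\}. \tag{S10}
$$

Lemma 2.1 gives $Q(B)=0$. To bound the eigenvalue gap, define

$$
\mathcal N_j=\{A\perp B:\ \mathcal L_AB_i=0\text{ for }i\le j\}.
$$

Condition on $B_1,\dots,B_j$. If $\mathcal N_j\ne\{0\}$, choose a nonzero $A\in\mathcal N_j$. The map $V\mapsto\mathcal L_A\{\Gamma(V)C\}$ is analytic, and Lemma 2.1 shows it is not identically zero. It is therefore almost surely nonzero at $V_{j+1}$, so $\dim\mathcal N_{j+1}<\dim\mathcal N_j$. Thus, almost surely,

$$
\Lambda_\theta:=\min_{A\perp B,\ \|A\|=1}\ \sum_{i=1}^{pr}\|\mathcal L_AB_i\|^2>0.
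$$

Under the coupling (S3), $\Lambda_\theta$ is continuous in $\theta$. Dini's theorem, applied to $E\min(1,\epsilon/\Lambda_\theta)$, gives $\sup_{\mathcal K}\Pr(\Lambda_\theta\le\epsilon)\to0$ as $\epsilon\downarrow0$.

The set $\mathcal G$ is independent of the random effects. When $|\mathcal G|\ge pr$, it contains at least $|\mathcal G|/(2pr)$ disjoint blocks of size $pr$. By Markov's inequality, at least half of the blocks have minimum above $\epsilon$ with probability at least $1-2\Pr(\Lambda_\theta\le\epsilon)$. On that event, $Q(A)\ge\epsilon/(4pr)$ for all unit $A\perp B$. The reciprocal of the gap is therefore $O_p(1)$.

The Davis–Kahan inequality bounds the sine of the angle between $\hat A$ and $B$ by $2\|\hat Q-Q\|$ divided by this gap (Yu et al., 2015). With $A_0=\pm B/\|B\|$ suitably signed, (S10) gives $\hat A-A_0=O_p\{(nm)^{-1/2}\}$. Finally, $\hat P_{\rm sp}\hat A$ is a best rank $d$ approximation to $\hat A$, so

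$$
\|(I_p-\hat P_{\rm sp})A_0\|\le2\|\hat A-A_0\|.
$$

The $d$th singular value of $A_0$ is bounded below on $\mathcal K$, and the result follows. ∎

### S2.5 Proof of Proposition 4.3

Here $q=p-1\ge2$, and we write $\gamma=\Gamma_0$.

*Step 1: reduction to isotropic noise.* The average of $\|(\hat B_i)_{\cdot l}\|^2$ over $\mathcal G$ is $C_l^2+o_p(1)$. It is therefore enough to treat each fixed $l$ with $|C_l|\ge\|C\|/(2\sqrt r)$.

Since $v_i\le1/(c_0m)$ and $mb^2\to\infty$, all the added covariance matrices are positive definite with probability tending to one. Given the responses, the random effects and $\hat\Delta$, the $Y_i$ are then independent with laws

$$
N_p\{C_l\Gamma_i,\ b^2I_p+v_i(\Delta-\hat\Delta)\}.
$$

Their joint Kullback–Leibler divergence from the corresponding laws with covariance $b^2I_p$ is $O_p\{n\|\hat\Delta-\Delta\|^2/(mb^2)^2\}=o_p(1)$.

By Pinsker's inequality, and after renaming $|\mathcal G|$ as $n$, we may assume

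$$
Y_i=\lambda\Gamma_i+b\zeta_i,\qquad\zeta_i\sim N_p(0,I_p)\text{ independent},\qquad\lambda=|C_l|.
$$

The sign of $C_l$ is immaterial because only the lines $[Y_i]$ are used. To prove uniformity, it suffices to consider convergent sequences of parameters. By rotation equivariance, we may keep $\gamma$ fixed. Limits below are evaluated at the limiting values of $\lambda$ and $\Sigma$.

*Step 2: small ball probabilities.* The line $[\Gamma_i]$ can be written as $[\gamma\cos\tau+w\sin\tau]$, where $|\tau|\le\pi/2$ and $w$ is a unit vector in $\gamma^\perp$. After a random joint change of sign, $(\tau,w)$ has density

$$
a(\tau,w)=\tfrac12\sum_{j\in\mathbb Z}|\tau+\pi j|^{q-1}g_\Sigma\{(\tau+\pi j)w\}.
$$

This function is continuous, bounded and positive. Relative to volume on the space of lines, $[\Gamma_i]$ therefore has density at most $K\delta(x,\gamma)^{1-q}$ at $[x]$.

The function $\delta$ is a metric on lines, and $\delta(Y_i,\Gamma_i)\le b\|\zeta_i\|/\lambda$. Given $[\Gamma_i]=[x]$, the probability that $\delta(Y_i,u)\le2b$ is thus at most $K\exp\{-c\delta(x,u)^2/b^2\}$. Put $t=b+\delta(u,\gamma)$, and integrate separately over $\delta(x,\gamma)\ge t/2$ and its complement. This gives

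$$
\Pr\{\delta(Y_i,u)\le2b\}\le Kt^{1-q}b^q+Kte^{-ct^2/b^2}\le Kb\{1+\delta(u,\gamma)/b\}^{1-q}. \tag{S11}
$$

*Step 3: the local limit.* For $x\in\gamma^\perp$, define

$$
F_n(x)=\frac1{nb}\sum_i\kappa\{\delta(\gamma+bx,Y_i)^2/b^2\}.
$$

For $x,x'\in\gamma^\perp$, direct calculation gives

$$
\frac{\delta(\gamma+bx,\gamma+bx')^2}{b^2}=\frac{\|x-x'\|^2+b^2\{\|x\|^2\|x'\|^2-(x^\top x')^2\}}{(1+b^2\|x\|^2)(1+b^2\|x'\|^2)}.
$$

Hence, on $\|x\|\le L$, each summand and its derivatives up to order three are bounded by $K_L1\{\delta(Y_i,\gamma)\le(L+1)b\}$. By (S11) and a finite covering, this event has probability at most $K_Lb$. It follows that $F_n$ has $C^3$ norm $O_p(1)$ on this ball. Also, $F_n(x)$ and $\nabla F_n(0)$ have variances $O\{(nb)^{-1}\}$.

To compute $EF_n(x)$, absorb the sign of $\Gamma_i$ into $\zeta_i$ and substitute $\tau=bt$. The integrand vanishes unless $|t|\le K(1+\|x\|+\|\zeta_i\|)$. Dominated convergence gives

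$$
EF_n(x)\to F(x):=\int a(0,w)\,E\int_{\mathbb R}\kappa\big(\|tw+\lambda^{-1}(I_p-P)\zeta_1-x\|^2\big)\,dt\,dw.
$$

Integration over $t$ removes the component along $w$. With $\bar\kappa(z)=\int\kappa(t^2+z)\,dt$, we obtain

$$
F(x)=\int a(0,w)\,\Psi\{\|x\|^2-(w^\top x)^2\}\,dw,\qquad\Psi(v)=E\bar\kappa\{\lambda^{-2}\chi^2_{q-1}(\lambda^2v)\}.
$$

Here $\chi^2_{q-1}(\cdot)$ is noncentral chi-squared. Its Poisson mixture representation gives

$$
\Psi'(v)=\tfrac12\lambda^2\big[E\bar\kappa\{\lambda^{-2}\chi^2_{q+1}(\lambda^2v)\}-E\bar\kappa\{\lambda^{-2}\chi^2_{q-1}(\lambda^2v)\}\big]<0,
$$

because $\bar\kappa(z)$ is a positive multiple of $(1-z)_+^{9/2}$. Since $q\ge2$ and $a(0,w)>0$, the function $F$ has its unique maximum at zero, and $F(0)>0$. Its Hessian there is $2\Psi'(0)\int a(0,w)(I-ww^\top)\,dw$, which is negative definite on $\gamma^\perp$.

Pointwise convergence in probability, the $C^3$ bound and the Arzelà–Ascoli theorem now give $F_n\to F$ in probability in $C^2$ on every ball.

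*Step 4: excluding distant maxima.* Take a maximal $b$-separated set of lines $v$, and let $N_v$ count the $Y_i$ within distance $2b$ of $v$. Every line is within distance $b$ of some $v$, and its kernel sum is then at most $N_v$. Apply Markov's inequality to $N_v(N_v-1)(N_v-2)$. By (S11) and $nb\to\infty$,

$$
\Pr\{N_v\ge nbF(0)/2\}\le K\{1+\delta(v,\gamma)/b\}^{-3(q-1)}.
$$

At most $K2^{jq}$ of the lines $v$ lie within distance $2^{j+1}b$ of $\gamma$. Summing over those with $\delta(v,\gamma)\ge Lb$ therefore gives at most $KL^{3-2q}\le K/L$. Meanwhile, the kernel sum at $\gamma$ is $nb\{F(0)+o_p(1)\}$. Hence the maximizing line is $[\gamma+b\hat x]$ with $\hat x=O_p(1)$.

*Step 5: the rate.* Steps 3 and 4 give $\hat x\to0$ in probability. The negative definite limiting Hessian then gives $\|\hat x\|\le K\|\nabla F_n(0)\|$ with probability tending to one. The law of $Y_i$ is invariant under $2P-I_p$, so $EF_n$ is even and $E\nabla F_n(0)=0$. The variance bound in Step 3 yields $\hat x=O_p\{(nb)^{-1/2}\}$. Multiplying by $b$ proves the result. ∎

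### S2.6 Proof of Theorem 4.1

*Upper bounds.* Suppose that the ratio $T$ of one of the minimax quantiles to its claimed rate tends to infinity along a sequence of pairs $(n,m)$. The quantiles are bounded, so the claimed rate tends to zero. Pass to a subsequence on which $m$ is constant or tends to infinity. It suffices to find an estimator whose error is of smaller order, in probability, than $T$ times the claimed rate.

For $\Sigma$, use Proposition 4.1(b). For the other targets with $m$ constant, use Proposition 4.1(a).

If $m\to\infty$, Proposition 4.2 handles $\Delta$, and also $P$ when $d\ge2$. Proposition 4.1(a) handles $P$ when $p=2$. In the remaining case, put

$$
b_0=m^{-1/2}+n^{-1},\qquad b=b_0\min(T,b_0^{-1/2}).
$$

Then $b\to0$, $nb\to\infty$ and $mb^2\to\infty$. Proposition 4.3 gives an error of order $O_p(T^{1/2}\rho_{n,m})=o_p(T\rho_{n,m})$.

Finally, the projection onto $\Delta^{-1}[\Gamma_0]$ is a smooth function of $(P,\Delta)$, and $(nm)^{-1/2}\le\rho_{n,m}$. The bounds therefore carry over to $[\Theta_0]$.

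*Lower bounds.* For finite measures, write $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. This quantity is jointly convex, is subadditive, and does not increase under Markov kernels. For probability measures, it is at most the Kullback–Leibler divergence.

We use Le Cam's two-point argument. Suppose the one-cluster laws at $\theta$ and $\theta'$ satisfy $n\,\mathrm{Hel}^2<(1-2\alpha)^2$. The full samples are then at total variation distance below $1-2\alpha$, and so

$$
R_\alpha(\psi)\ge\tfrac12\|\psi(\theta)-\psi(\theta')\|. \tag{S12}
$$

Fix an interior point $\theta$ of $\mathcal K$ and set all intercepts to zero.

Replacing $\Delta$ by $(1+t)\Delta$ gives $\mathrm{Hel}^2\le Kmt^2$, even if the random effects are observed. Similarly, replacing $\Sigma$ by $(1+t)\Sigma$ gives $\mathrm{Hel}^2\le Kt^2$. The two covariance lower bounds follow from (S12).

For the subspaces, let $O_t$ rotate by the angle $t$ in a plane spanned by one vector of $[\Gamma_0]$ and one of $[\Gamma_0]^\perp$. Compare $\theta$ with $(O_tB,O_t\Sigma O_t^\top,\Delta)$. For small $t>0$, both $[\Gamma_0]$ and $[\Theta_0]$ move by at least $ct$.

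This change replaces $\Gamma_i$ by $O_t\Gamma_i$ and leaves $C$ and $\Delta$ fixed. If $\mathsf Q_x$ is the law of one cluster given $\Gamma_i=x$, Condition A1 gives

$$
\mathrm{Hel}^2(\mathsf Q_x,\mathsf Q_{O_tx})\le K\min(1,mt^2). \tag{S13}
$$

Convexity and (S12) prove the lower bound $c(nm)^{-1/2}$, as required for $d\ge2$.

If $p=2$, the vector $\Gamma_i$ is a function of a normal angle, and the rotation shifts the mean of that angle by $t$. Thus $\mathrm{Hel}^2\le Kt^2$, which gives the lower bound $cn^{-1/2}$.

Now let $d=1$ and $p\ge3$. At $\Gamma_0\cos\tau+w\sin\tau$, with $0<\tau<\pi$, the density of $\Gamma_i$ on the unit sphere is

$$
\varphi=(\sin\tau)^{1-q}\sum_{j\in\mathbb Z}|\tau+2\pi j|^{q-1}g_\Sigma\{(\tau+2\pi j)w\}.
$$

The sum is positive and Lipschitz in $(\tau,w)$, including at $\tau=0$ and $\tau=\pi$. The spherical gradient therefore satisfies $\|\nabla\log\varphi\|\le K/\sin\tau$. For $0<\epsilon\le1$, let $\chi=\min\{1,(\epsilon^{-1}\sin\tau-1)_+\}$. Then

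$$
\int(1-\chi^2)\varphi\le K\epsilon,\qquad\int\|\nabla(\chi\sqrt\varphi)\|^2\le K\int_{\sin\tau\ge\epsilon}\frac{d\tau}{\sin^2\tau}\le\frac K\epsilon.
$$

Split $\varphi$ into $(1-\chi^2)\varphi$ and $\chi^2\varphi$. For the first part, use convexity and (S13). For the second, drop the kernel $\mathsf Q_x$ and note that a rotation by the angle $t$ changes $\chi\sqrt\varphi$ in $L^2$ by at most $t\|\nabla(\chi\sqrt\varphi)\|_{L^2}$. Subadditivity gives

$$
\mathrm{Hel}^2\le K\epsilon\min(1,mt^2)+Kt^2/\epsilon.
$$

The choices $\epsilon=m^{-1/2}$ and $\epsilon=t$ yield

$$
\mathrm{Hel}^2\le K\min(t^2\sqrt m,\ t).
$$

Take $t=c\max(n^{-1/2}m^{-1/4},n^{-1})$ with $c$ small, and apply (S12). ∎

### S2.7 Proof of Theorem 4.2

Inequality (3) holds on every compact subset of $\mathcal P$, so $\theta$ is identifiable.

By (S3), $p_\theta(z\mid H)$ is an average of Gaussian densities over a standard normal matrix $G$. Put $M=1+\|z\|+\|H\|$. Locally uniformly in $\theta$, the logarithms of these Gaussian densities are bounded in absolute value by $KM^2$, and their gradients are bounded by $KM^2(1+\|G\|)$.

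The conditional density of $G$ given $(z,H)$, relative to its marginal law, is therefore at most $e^{KM^2}$. Jensen's inequality gives

$$
\tfrac14E(\|G\|^2\mid z,H)\le\log E(e^{\|G\|^2/4}\mid z,H)\le KM^2.
$$

Thus $p_\theta$ is positive and continuously differentiable, with

$$
|\log p_\theta|\le KM^2,\qquad\|\nabla_\theta\log p_\theta\|\le KM^3. \tag{S14}
$$

Since $B_1$ is bounded and $E\|H_1\|^6<\infty$, dominated convergence under the coupling (S3) shows that $\mathcal I(\theta)$ is finite and continuous.

If $v^\top\mathcal I(\theta)v=0$, the derivative of $p_\theta$ in the direction $v$ vanishes almost everywhere. So do the derivatives of all conditional moments. In local coordinates this gives $D_k(\theta,\theta+\tau v)=o(\tau)$, and (3) forces $v=0$.

By (S14), continuity and compactness, the average log-likelihood converges uniformly on $\mathcal K$. Identifiability makes the true parameter the unique maximizer of the limit, so $\hat\theta$ is consistent.

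We finish with two results from van der Vaart (1998). Lemma 7.6 states that continuously differentiable root densities with finite, continuous information form a model that is differentiable in quadratic mean. Theorem 5.39 states that, in such a model, a consistent maximum likelihood estimator has the asserted expansion at an interior point, provided that the information is nonsingular and the log densities are locally Lipschitz with a square-integrable Lipschitz constant. The last requirement follows from (S14). ∎

### S2.8 Proof of Proposition 4.4

When $r=d$, the rank constraint in the global fit is inactive. Hence $\hat P_{\rm g}$ projects onto the column space of

$$
T=\sum_iZ_iH_i^\top=\sum_i(B_iS_i+E_iH_i^\top).
$$

(i) Here $\|V_i\|$ has the chi distribution with three degrees of freedom. For a standard normal variable $\zeta$,

$$
E\cos(t\|V_i\|)=E\{\zeta^2\cos(t\zeta)\}=(1-t^2)e^{-t^2/2}.
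$$

Thus $E\Gamma_i=\Gamma_0E\cos\|V_i\|=0$. The summands of $T$ are centered, and their covariance matrix is finite and at least $(ES_1)\Delta\succ0$. Therefore $n^{-1/2}T$ has a nonsingular centered normal limit, and $[T]$ has a nondegenerate limit law.

(ii) The matrices $(I_p-P)B_i$ are centered, nonzero with positive probability, and independent of $S_i$. Moreover, $S_i/m\to\operatorname{Var}(f_{11})$ in mean square, and $E\|E_iH_i^\top\|^2=O(m)$. Hence

$$
\frac{(I_p-P)T}{m\sqrt n}=\frac1{\sqrt n}\sum_i(I_p-P)B_i\operatorname{Var}(f_{11})+o_p(1),
$$

which has a nonzero normal limit. On the other hand, $\|T\|=O_p(nm)$ and $(I_p-P)T=(\hat P_{\rm g}-P)T$. An error of order $o_p(n^{-1/2})$ would force this limit to be zero. ∎
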